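# When Sequential Assortments Meet Clairvoyance: A Sharp Multinomial Logit Prophet Inequality Under Log-Concave Patience, with Applications to Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial logit model, the best single assortment earns at least half the revenue of a clairvoyant seller who knows the consumer's utilities. We determine what $m$ sequential assortments can earn, when their sizes are unrestricted and the consumer keeps one outside option throughout. For every patience distribution, a randomized display preserves at least a fraction $\rho$ of each product's clairvoyant sales, where $\rho$ is the principal eigenvalue of an explicit integral operator. When patience is log-concave, which includes fully patient consumers, $\rho$ is exactly the worst-case revenue ratio. For fully patient consumers it equals $1/2$ with one stage, $1/(4\arctan\frac13)\approx0.777$ with two stages, and $1-\pi^2/(6m^2)+O(m^{-3})$ with $m$ stages. Consequently, one concave program gives a $\rho$-approximation for multi-stage joint advertising and assortment optimization with concave response and any number of observable consumer segments. For one segment, we also give a fully polynomial-time approximation scheme.

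**Keywords:** assortment optimization · prophet inequality · sequential choice · budget allocation

## 1 Introduction

Online retailers often reveal their products in stages. Staging protects profitable products from competition, because a consumer who finds something acceptable on the first page never sees the cheaper products on the second. Gao et al. [7] capture this behavior with a sequential multinomial logit (SMNL) model.

Wang, Wang and Tang [13] add an advertising budget to this model. Their multi-stage objective is a sum of ratios, for which they give a $1/2$-approximation. The guarantee comes from a comparison with a single stage, so it is the same for two stages as for a hundred. This leaves two questions. How much revenue can a given number of stages secure? And what tractable objective should guide advertising when there are several stages?

Both questions lead to the *clairvoyant seller* of Gallego and Berbeglia [6], who sells each consumer the most profitable product that she is willing to buy. No display earns more. Moreover, the clairvoyant revenue is concave in the advertising strategy whenever the response is concave. We therefore need to know how much of this revenue $m$ stages can retain. The two extremes are known [6]: one stage retains half, and one stage per product retains everything if consumers are fully patient. This paper finds the exact worst-case answer for every $m$, and also for consumers whose probability of leaving is constant or increases as they browse.

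### 1.1 Summary of Contributions

Throughout, individual stages have no size limit.

- **A guarantee for every patience distribution.** We construct a randomized display that sells each product with at least $\rho$ times its clairvoyant probability. The constant $\rho$ is an eigenvalue that depends only on the number of stages and the patience distribution (Theorem 1(a)).
- **Sharpness under log-concave patience.** For every such distribution and every $m$, no larger revenue guarantee is possible (Theorem 1(b)). The right eigenfunction determines the display, and the left eigenfunction supplies the worst-case instances.
- **Explicit values.** We give a closed form for two stages with arbitrary patience. For fully patient consumers, the worst-case loss is asymptotically $\pi^2/(6m^2)$, and five stages secure more than $93\%$ of the clairvoyant revenue for every catalog (Proposition 1).
- **Advertising with concave response.** A single advertising strategy, found by concave maximization, is $\rho$-approximate simultaneously for all $m$ and all patience distributions. This holds for any number of observable segments (Theorem 2). For one segment, we improve the guarantee of [13] from $1/2$ to $1-\epsilon$, also allowing impatience and a limit on the total number of products (Theorem 3).

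Theorem 1 is the main result.

## 2 Literature Review

Talluri and van Ryzin [12] proved that revenue-ordered assortments are optimal under the MNL model. They also studied the efficient frontier of purchase probability and revenue, which we use below. Gao et al. [7] introduced the SMNL model with impatient consumers. They established a sequential revenue-ordered structure, a polynomial algorithm for fixed utilities, and an approximation scheme under a space constraint. A different sequential model, in which the outside option is redrawn at each stage, is studied in [5, 8]. Our results do not concern that model.

The closest guarantees are the two extremes in [6] and the factor $1/2$ in [13, Lemma B.4]. The summation by parts in our Lemma 1 is the one used in the proof of that lemma. Our Corollary 1 recovers the ordering result of [7]. It also gives a global form of the utility monotonicity studied in [3] and [13, Lemma B.2]. The dynamic program in Theorem 3 uses standard geometric rounding, as in [4, 7].

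Our lower bound adapts an idea of Sas [10], who found large polygons inside a convex body by averaging over a rotating family. In our problem two vertices are fixed and the triangles carry unequal weights, so the family has to be found from an eigenvalue problem. For patient consumers, the first-order conditions are those of symplectic billiards [1]. The comparison argument in Lemma 6 is in the spirit of the variational theory of twist maps [2].

Finally, the value of a few service classes is a classical subject in other models. Examples are Wilson's quadratic convergence rate for priority service [14] and McAfee's factor $1/2$ for coarse matching [9].

## 3 Preliminaries and Problem Formulation

### 3.1 SMNL Model

There are $n$ products with revenues $r_1\ge\dots\ge r_n>0$ and preference weights $u_i>0$. Product $i$ has utility $\log u_i+\epsilon_i$ and the outside option has utility $\epsilon_0$, where the $\epsilon_i$ are independent standard Gumbel variables. A product is *acceptable* if its utility exceeds that of the outside option.

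A *display* $\mathcal S=(S_1,\dots,S_m)$ is a sequence of disjoint, possibly empty, sets of products. Write $T_k=S_1\cup\dots\cup S_k$ and $T_0=\emptyset$. The display is *ordered* if every nonempty $T_k$ has the form $\{1,\dots,i\}$.

The consumer buys her favorite product from the first stage that contains an acceptable one, unless she has already left. Her patience is independent of her utilities. She is willing to view stage $k$ with probability $\lambda_k$, where
$$1=\lambda_1\ge\dots\ge\lambda_m>0,\qquad\lambda_{m+1}=0 .$$
Let $V(S)=\sum_{i\in S}u_i$ and $W(S)=\sum_{i\in S}r_iu_i$. By [7], product $i\in S_k$ is sold with probability
$$\phi_i(\mathcal S)=\frac{\lambda_ku_i}{(1+V(T_{k-1}))(1+V(T_k))}.\tag{1}$$
Products that are not displayed have $\phi_i=0$. The expected revenue is $R(\mathcal S,\mathbf u)=\sum_ir_i\phi_i(\mathcal S)$, and $R^*(\mathbf u)=\max_{\mathcal S}R(\mathcal S,\mathbf u)$.

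**Definition 1.** *Patience is* log-concave *if the continuation probabilities $\beta_k=\lambda_{k+1}/\lambda_k$ satisfy $\beta_1\ge\dots\ge\beta_m$.*

This is the increasing failure rate condition. It covers geometric and uniform patience, as well as the *fully patient* case $\lambda_1=\dots=\lambda_m=1$ studied in [13].

### 3.2 The Clairvoyant Seller

Let $a_0=1$ and $a_i=1/(1+u_1+\dots+u_i)$. This is the probability that none of the first $i$ products is acceptable. The clairvoyant seller sells the acceptable product of smallest index, so she sells product $i$ with probability
$$\psi_i=a_{i-1}-a_i=u_ia_{i-1}a_i .$$
With $r_{n+1}=0$, her revenue is
$$C(\mathbf u)=\sum_{i=1}^nr_i\psi_i=\sum_{i=1}^n(r_i-r_{i+1})(1-a_i).\tag{2}$$
Consumers buy only acceptable products, so $R^*(\mathbf u)\le C(\mathbf u)$. By (1), equality holds for fully patient consumers when $m\ge n$.

### 3.3 Main Theorem

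Let $\Lambda(t)=\lambda_{\lceil t\rceil}$ for $t\in(0,m]$, and $\Lambda(t)=0$ otherwise. Define a kernel on $(0,m)^2$ by
$$\kappa(t,s)=\tfrac12\Big(\Lambda(t)\,\mathbf 1[s>t-1]-\Lambda(t+1)\,\mathbf 1[s>t+1]\Big).\tag{3}$$
Let $\rho=\rho(\lambda)$ be the spectral radius of the operator $f\mapsto\int_0^m\kappa(\cdot,s)f(s)\,ds$ on $L^2(0,m)$.

**Theorem 1.**

*(a) For every $\lambda$ and every instance, there is a random ordered display with $\mathbb E\,\phi_i(\mathcal S)\ge\rho\,\psi_i$ for all $i$. In particular, $R^*(\mathbf u)\ge\rho\,C(\mathbf u)$.*

*(b) If patience is log-concave, then*
$$\inf_{n,\mathbf r,\mathbf u}\ \frac{R^*(\mathbf u)}{C(\mathbf u)}=\rho(\lambda).$$

For fully patient consumers, we write $\rho_m$ for this constant. The kernel is then $\frac12\mathbf 1[|s-t|<1]$ almost everywhere. It is the transition kernel of a random walk with uniform steps in $[-1,1]$, killed on leaving $(0,m)$.

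**Proposition 1.**

*(a) $\rho=1/2$ if $m=1$, and $\rho>1/2$ if $m\ge2$.*

*(b) If $m=2$ and $\lambda=(1,\beta)$, then*
$$\rho=\frac{\beta}{4\arctan\big(\beta/(2+\beta)\big)}.$$

*(c) For fully patient consumers,*
$$1-\frac{\pi^2}{6m^2}\le\rho_m\le\frac{m+2}{\pi}\sin\frac{\pi}{m+2}.$$
*Hence $\rho_m=1-\pi^2/(6m^2)+O(m^{-3})$.*

All omitted proofs are in Appendix A.

## 4 The Guarantee for Arbitrary Patience

### 4.1 Revenue as an Area

For $V\ge0$, consider the fractional knapsack value
$$\omega_{\mathbf u}(V)=\max\Big\{\sum_ir_i\zeta_i:\ 0\le\zeta_i\le u_i,\ \sum_i\zeta_i\le V\Big\}.$$
The *frontier* of the instance is $\Phi_{\mathbf u}(p)=p\,\omega_{\mathbf u}(1/p-1)$ for $p\in(0,1]$, with $\Phi_{\mathbf u}(0)=0$. It bounds the revenue of any single assortment with no-purchase probability $p$. Solving the knapsack greedily gives
$$\Phi_{\mathbf u}=\sum_ir_i\Phi_i,\qquad\Phi_i(p)=\min\{u_ip,\ (1-p/a_{i-1})^+\}.\tag{4}$$

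A *cut vector* $\mathbf p$ satisfies $1=p_0\ge p_1\ge\dots\ge p_m>p_{m+1}=0$. For a function $\Phi$ on $[0,1]$, define
$$\Pi(\Phi,\mathbf p)=\sum_{k=1}^m(\lambda_kp_{k-1}-\lambda_{k+1}p_{k+1})\,\Phi(p_k)=\sum_{k=1}^m\lambda_k\,Z_{k-1}\times Z_k .\tag{5}$$
Here $Z_0=(1,0)$, $Z_k=(p_k,\Phi(p_k))$, and $(x,y)\times(x',y')=xy'-yx'$.

The coefficients in the first sum are nonnegative, so $\Pi$ is monotone in $\Phi$. For fully patient consumers and $\Phi\ge0$, it is twice the area of the polygon with vertices $Z_0,\dots,Z_m,(0,0)$.

**Lemma 1.** *We have $\psi_i=2\int_0^1\Phi_i$ and $C(\mathbf u)=2\int_0^1\Phi_{\mathbf u}$. Every display satisfies $R(\mathcal S,\mathbf u)\le\Pi(\Phi_{\mathbf u},\mathbf p)$, where $p_k=1/(1+V(T_k))$ for $k\le m$.*

Conversely, every cut vector can be rounded to a display without loss.

**Lemma 2.** *Fix a cut vector $\mathbf p$. Draw $\xi_i$ uniformly from $(a_i,a_{i-1}]$, independently for each product, and set $S_k=\{i:p_k<\xi_i\le p_{k-1}\}$. This display is ordered, and $\mathbb E\,\phi_i(\mathcal S)\ge\Pi(\Phi_i,\mathbf p)$ for every $i$.*

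Since $\omega_{\mathbf u}$ is nondecreasing in $\mathbf u$, the two lemmas imply the following.

**Corollary 1.** *We have $R^*(\mathbf u)=\max_{\mathbf p}\Pi(\Phi_{\mathbf u},\mathbf p)$. This value is attained by an ordered display and is nondecreasing in every $u_i$.*

### 4.2 Choosing the Cuts

We want random cuts under which (5) weights all parts of the frontier equally. The eigenfunctions of (3) provide them.

**Lemma 3.** *We have $\rho>0$, and there are functions $w$ and $y$, zero outside $[0,m]$, with the following properties.*

1. *The function $w$ is bounded away from zero on $(0,m)$, is Lipschitz on each interval $(k-1,k)$, and has integral $1$.*
2. *The function $y$ is positive and Lipschitz on $[0,m]$.*
3. *Let $q(t)=\int_t^\infty w$ and $P(t)=(q(t),y(t))$. For every noninteger $t\in(0,m)$,*
$$2\rho\,P'(t)=\Lambda(t+1)P(t+1)-\Lambda(t)P(t-1).\tag{6}$$

Note that $P(t)=(1,0)$ for $t<0$ and $P(t)=(0,0)$ for $t>m$. The first coordinate of (6) reads
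$$2\rho\,w(t)=\Lambda(t)q(t-1)-\Lambda(t+1)q(t+1).\tag{7}$$
For $\theta\in(0,1)$, define a cut vector by $p^\theta_k=q(k-1+\theta)$.

**Lemma 4.** *Every continuous function $\Phi$ on $[0,1]$ satisfies*
$$\int_0^1\Pi(\Phi,\mathbf p^\theta)\,d\theta=2\rho\int_0^1\Phi(p)\,dp .$$

---

**Algorithm 1.** Randomized $m$-Stage Display

**Input:** weights $\mathbf u$ in revenue order, patience $\lambda$
**Output:** display $\mathcal S$

1. Draw $\theta$ uniformly from $(0,1)$.
2. Independently draw each $\xi_i$ uniformly from $(a_i,a_{i-1}]$.
3. Return $S_k=\{i:p^\theta_k<\xi_i\le p^\theta_{k-1}\}$ for $k=1,\dots,m$.

---

By Lemmas 2, 4 and 1, in that order, the output satisfies
$$\mathbb E\,\phi_i(\mathcal S)\ge\int_0^1\Pi(\Phi_i,\mathbf p^\theta)\,d\theta=2\rho\int_0^1\Phi_i=\rho\,\psi_i .$$
This proves Theorem 1(a). The algorithm uses only the order of the revenues, and its cuts do not depend on the instance.

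## 5 Sharpness Under Log-Concave Patience

A matching instance needs a concave frontier on which no cut vector beats the average in Lemma 4. We begin with a case that can be checked by hand.

*Example 1.* Take two stages and fully patient consumers, and rescale the base of the frontier to $[0,2]$. Consider the concave function $\sqrt{5-\max(x,2-x)^2}$, whose graph consists of two circular arcs. The area under it is $10\arctan\frac13$.

Two points on opposite arcs can be written as $(2-c_1,s_1)$ and $(c_2,s_2)$, with $c_j^2+s_j^2=5$. Together with the base, they enclose area $(s_1c_2+s_2c_1)/2\le5/2$. If both points lie on one arc, moving the inner point to the apex increases the area. The ratio of areas is therefore at most $1/(4\arctan\frac13)$, which agrees with Proposition 1(b).

In general, the curve $P$ is the extremal frontier. Since $q$ decreases strictly from $1$ to $0$ on $[0,m]$, the equation
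$$\Phi^*(q(t))=y(t),\qquad0\le t\le m,$$
defines a positive continuous function $\Phi^*$ on $[0,1]$.

**Lemma 5.** *If patience is log-concave, then $\sigma=y'/w$ is nonincreasing on the noninteger points of $(0,m)$. Consequently, $\Phi^*$ is concave.*

Equation (6) makes every $\mathbf p^\theta$ a stationary point of $\Pi(\Phi^*,\cdot)$. The next lemma shows that these points are global maxima.

**Lemma 6.** *If patience is log-concave, then $\Pi(\Phi^*,\mathbf p)\le2\rho\int_0^1\Phi^*$ for every cut vector $\mathbf p$.*

It remains to approximate this frontier with finitely many products.

**Lemma 7.** *Let $\Phi$ be positive, continuous and concave on $[0,1]$. There is a sequence of instances with $\Phi_{\mathbf u}\le\Phi$ and $C(\mathbf u)\to2\int_0^1\Phi$.*

Apply Lemma 7 to $\Phi^*$. By Lemmas 1 and 6, each instance in the sequence has $R^*(\mathbf u)\le2\rho\int_0^1\Phi^*$. Thus $\limsup R^*(\mathbf u)/C(\mathbf u)\le\rho$, which proves Theorem 1(b).

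## 6 Sequential Joint Advertising and Assortment Optimization

Following [13], spending $x_i$ on product $i$ gives it weight $u_i=v_ig(c_ix_i)$, where $v_i>0$ and $c_i\ge0$. The feasible strategies form the set $\mathcal X=\{\mathbf x\ge0:\sum_ix_i\le B\}$. This section uses the following assumption.

**Assumption 1.** *The function $g$ is continuous, concave and nondecreasing, and $g(0)=1$.*

### 6.1 Any Number of Segments

Suppose that segment $j$ has market share $\mu_j$ and weight vector $\mathbf u_j(\mathbf x)=(v_{ij}g(c_{ij}x_i))_i$. Advertising is common to all segments. The seller observes the segment and chooses a display for it. Define
$$\mathrm{OPT}=\max_{\mathbf x\in\mathcal X}\sum_j\mu_jR^*(\mathbf u_j(\mathbf x)),\qquad\mathrm{UB}=\max_{\mathbf x\in\mathcal X}\sum_j\mu_jC(\mathbf u_j(\mathbf x)).\tag{8}$$
With one fully patient segment, the first problem is problem (B.2) of [13].

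**Theorem 2.** *Under Assumption 1, the second problem in (8) is a concave maximization problem, and $\mathrm{OPT}\le\mathrm{UB}$. If $\mathbf x\in\mathcal X$ has value at least $(1-\delta)\mathrm{UB}$ in that problem, then for every $m$ and $\lambda$,*
$$\sum_j\mu_jR^*(\mathbf u_j(\mathbf x))\ge(1-\delta)\,\rho(\lambda)\,\mathrm{UB}.$$
*Under log-concave patience, the infimum of $\mathrm{OPT}/\mathrm{UB}$ over all instances is $\rho(\lambda)$.*

Once $\mathbf x$ is chosen, the optimal displays can be computed in polynomial time [7]. The seller can therefore fix her advertising before she knows the number of stages or the consumers' patience.

### 6.2 One Segment

For one segment, Corollary 1 allows us to discretize the budget and apply dynamic programming.

**Theorem 3.** *Suppose that Assumption 1 holds, there is one segment with arbitrary patience, and at most $K$ products may be displayed in total. For every $\epsilon\in(0,1)$, one can find a feasible advertising strategy and display that earn at least $1-\epsilon$ times the optimum. The number of arithmetic operations and evaluations of $g$ is polynomial in $n$, $m$, $1/\epsilon$ and $\log(2+\sum_iv_ig(c_iB))$.*

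## 7 Conclusion

Under log-concave patience, the worst-case share of clairvoyant revenue retained by $m$ sequential MNL assortments is the principal eigenvalue of (3). The same number is the exact worst-case ratio between the joint advertising problem and its concave relaxation.

For other patience distributions, the eigenvalue remains a valid guarantee, but we have not determined the best constant. We also leave open the effect of a size limit on each stage, and whether the multi-stage advertising problem can be solved exactly in polynomial time.

## Appendix

## A Omitted Proofs

**Proof of Lemma 1.** The graph of $\Phi_i$ is a triangle with base $[0,a_{i-1}]$ and apex $(a_i,u_ia_i)$. Its area is $\psi_i/2$. The formula for $C$ then follows from (2) and (4).

For any display, summation by parts gives
$$R(\mathcal S,\mathbf u)=\sum_k\lambda_kp_{k-1}p_k\big(W(T_k)-W(T_{k-1})\big)=\sum_k(\lambda_kp_{k-1}-\lambda_{k+1}p_{k+1})\,p_kW(T_k).$$
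The coefficients are nonnegative, and $p_kW(T_k)\le p_k\,\omega_{\mathbf u}(V(T_k))=\Phi_{\mathbf u}(p_k)$. □

**Proof of Lemma 2.** The display is ordered because $\xi_1>\dots>\xi_n$. Fix $i$, and let $Z(p)=(p,\Phi_i(p))$ and $Q_k=1/(1+V(T_k))$. Since the display is ordered, $\Phi_i(Q_k)=u_iQ_k\mathbf 1[i\in T_k]$. Hence
$$\phi_i(\mathcal S)=\sum_{k=1}^m\lambda_k\,Z(Q_{k-1})\times Z(Q_k),\tag{9}$$
and every term is nonnegative.

Put $a_{n+1}=0$ and draw one more independent variable $\xi_{n+1}$, uniform on $(0,a_n]$. For $0\le k\le m$, let $j$ be such that $p_k\in(a_j,a_{j-1}]$. Define $\hat p_k=a_j$ if $\xi_j>p_k$, and $\hat p_k=a_{j-1}$ otherwise. Then $\mathbb E\hat p_k=p_k$, the sequence $\hat p_k$ is nonincreasing, and $\hat p_k=Q_k$ whenever $\hat p_k>0$.

Since $Z(0)=(0,0)$, replacing $Q$ by $\hat p$ in (9) leaves each term unchanged or makes it zero. It therefore suffices to prove that
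$$\mathbb E\big[Z(\hat p_{k-1})\times Z(\hat p_k)\big]=Z(p_{k-1})\times Z(p_k).\tag{10}$$

The map $Z$ is affine on every interval $[a_j,a_{j-1}]$, so $\mathbb EZ(\hat p_k)=Z(p_k)$. If $p_{k-1}$ and $p_k$ belong to different intervals $(a_j,a_{j-1}]$, their roundings are independent, and (10) follows from bilinearity. If they belong to the same interval, write $Z(p)=E+pF$ on its closure. Then $Z(p)\times Z(p')=(p'-p)\,E\times F$ is linear in $(p,p')$, and (10) follows again. □

**Proof of Lemma 3.** We use Jentzsch's theorem in the form of [11, Theorem V.6.6]. Suppose that a nonnegative kernel defines a compact operator on $L^2$, and that its integral over $E\times E^c$ is positive whenever $E$ and $E^c$ both have positive measure. Then the spectral radius is positive and is an eigenvalue with an almost everywhere positive eigenfunction.

The kernel $\kappa$ is bounded and nonnegative, and it is at least $\lambda_m/2$ when $|s-t|<1$. So the theorem applies to $\kappa$ and to its transpose, which has the same spectral radius. Let $w$ and $y$ be the respective eigenfunctions, with $\int w=1$. Define them pointwise by their eigenvalue equations and extend them by zero.

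The equation for $w$ is (7). The equation for $y$ is
$$2\rho\,y(s)=\int_{-\infty}^{s+1}\Lambda(t)y(t)\,dt-\int_{-\infty}^{s-1}\Lambda(t+1)y(t)\,dt,\qquad0\le s\le m.\tag{11}$$
Both functions are bounded because $\kappa$ is. The Lipschitz claims now follow from (7) and (11).

Moreover, $2\rho\,w(t)\ge\lambda_m\int_{t-1}^{t+1}w$, and the right side is continuous and positive on $[0,m]$. The same bound holds for $y$. Finally, (7) and the derivative of (11) give (6). □

**Proof of Lemma 4.** Put $t=k-1+\theta$. By (7), the coefficient of $\Phi(p_k^\theta)$ in (5) is $2\rho\,w(t)$. Since $q'=-w$,
$$\int_0^1\Pi(\Phi,\mathbf p^\theta)\,d\theta=2\rho\int_0^m\Phi(q(t))\,w(t)\,dt=2\rho\int_0^1\Phi(p)\,dp .\qquad\square$$

The proof of Lemma 5 uses the following maximum principle twice.

**Lemma A.1.** *Let $b,f,h$ be bounded measurable functions that vanish outside $(0,m)$. Suppose that $b,f>0$ and $h\ge0$ on $(0,m)$, and that almost everywhere on $(0,m)$,*
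$$2\rho\,b(t)h(t)\le\Lambda(t+1)\,b(t+1)\int_t^{t+1}h+\Lambda(t)\,b(t-1)\int_{t-1}^th,\tag{12}$$
$$2\rho\,b(s)f(s)\ge\int_s^{s+1}\Lambda(t)\big[b(t)f(t-1)+b(t-1)f(t)\big]\,dt.\tag{13}$$
*If (13) is strict on $(0,1)$, then $h=0$ almost everywhere.*

*Proof.* Let $J(s)$ be the right side of (13). Multiply (12) by $f(t)$, integrate, and exchange the order of integration. This gives
$$2\rho\int bfh\le\int Jh\le2\rho\int bfh .$$
Both inequalities are therefore equalities. The second forces $h=0$ almost everywhere on $(0,1)$. The first forces equality in (12) almost everywhere.

Suppose that $h=0$ almost everywhere on $(k-1,k)$, where $k<m$. Equality in (12) gives $\int_t^{t+1}h=0$ for almost every $t\in(k-1,k)$. Hence $h=0$ almost everywhere on $(k,k+1)$, and induction completes the proof. □

**Proof of Lemma 5.**

*Step 1: the function $z=y/q$ is nondecreasing on $[0,m)$.* Taking the cross product of $P(t)$ with (6) gives
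$$2\rho\,q(t)^2z'(t)=\Lambda(t+1)\,P(t)\times P(t+1)+\Lambda(t)\,P(t-1)\times P(t).\tag{14}$$
For $s,t\in[0,m)$, we have $P(s)\times P(t)=q(s)q(t)(z(t)-z(s))$. The first term on the right of (14) is zero when $t>m-1$. The second equals $y(t)>0$ when $t<1$.

On $(0,m)$, set $b=q$, $f=y$ and $h=\max(-z',0)$, and extend all three by zero. Dividing (14) by $q(t)$ shows that (12) holds. The function $h$ is bounded, because $z$ is Lipschitz away from $m$ and $q^2z'=qy'+yw>0$ near $m$.

To check (13), we use the identity
$$2\rho\,q(s)y(s)=\int_s^{s+1}\Lambda(t)\big[q(t)y(t-1)+q(t-1)y(t)\big]\,dt,\qquad0\le s\le m.\tag{15}$$
It holds because both sides are Lipschitz, have the same derivative almost everywhere by (6), and vanish at $s=m$. Since $b\le q$, (15) implies (13). The inequality is strict for $s<1$, because $b(t-1)=0$ and $q(t-1)=1$ for $t\in(s,1)$.

Lemma A.1 now gives $z'\ge0$ almost everywhere. By continuity of $P$ on $[0,m]$,
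$$P(s)\times P(t)\ge0\qquad\text{for }0\le s\le t\le m.\tag{16}$$

*Step 2: $\sigma$ has no upward jumps.* By (6) and Lemma 3, $\sigma$ is Lipschitz on each interval $(k-1,k)$. Fix $j\in\{1,\dots,m-1\}$ and define
$$F(\beta)=\frac{\beta\,y(j+1)-y(j-1)}{q(j-1)-\beta\,q(j+1)},\qquad0\le\beta\le1 .$$
The denominator is positive. The derivative $F'$ has the sign of $P(j-1)\times P(j+1)$, so $F$ is nondecreasing by (16).

Equation (6) gives $\sigma(j+)=F(\beta_{j+1})$. This includes the case $j=m-1$, where $\beta_m=0$. It also gives $\sigma(j-)=F(\beta_j)$ for $j\ge2$. For $j=1$, the value $y(0)$ in the numerator is replaced by $y(0-)=0$, so $\sigma(1-)\ge F(\beta_1)$. Log-concavity therefore yields
$$\sigma(j-)\ge F(\beta_j)\ge F(\beta_{j+1})=\sigma(j+).$$

*Step 3: $\sigma'\le0$ almost everywhere.* We have $P'=w\cdot(-1,\sigma)$. Differentiate (6), take the cross product with $P'(t)$, and divide by $w(t)$. The result is
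$$2\rho\,w(t)\sigma'(t)=\Lambda(t+1)w(t+1)\big(\sigma(t+1)-\sigma(t)\big)+\Lambda(t)w(t-1)\big(\sigma(t)-\sigma(t-1)\big),$$
where a term is zero if its shifted argument lies outside $(0,m)$.

On $(0,m)$, set $b=w$, $f=1$ and $h=\max(\sigma',0)$, and extend them by zero. By Step 2, $\sigma(t)-\sigma(s)\le\int_s^th$ for noninteger $s<t$ in $(0,m)$. Hence (12) holds.

Since $\Lambda$ is nonincreasing on $(0,\infty)$, the right side of (13) is at most
$$\Lambda(s)\int_{s-1}^{s+1}w=\Lambda(s)\big(q(s-1)-q(s+1)\big)\le2\rho\,w(s),$$
where the last step uses (7). The first bound is strict for $s<1$, because $f(t-1)=0$ and $w(t)>0$ for $t\in(s,1)$. Lemma A.1 gives $\sigma'\le0$ almost everywhere.

Steps 2 and 3 show that $\sigma$ is nonincreasing. The function $\Phi^*$ is Lipschitz, and its slope at $q(t)$ is $-\sigma(t)$. As $q$ is decreasing, $\Phi^*$ is concave. □

**Proof of Lemma 6.** For $0\le t_1\le\dots\le t_m\le m$, set $t_0=-1$ and
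$$G(\mathbf t)=\sum_{k=1}^m\lambda_k\,P(t_{k-1})\times P(t_k).$$
If $p_k=q(t_k)$ for $1\le k\le m$, then $\Pi(\Phi^*,\mathbf p)=G(\mathbf t)$. We show that $G$ is maximized at $(1,2,\dots,m)$ and then compute its value there.

*Step 1: signs of the partial derivatives.* For noninteger $t\in(0,m)$ and real $s$, let
$$D_t(s)=P(s)\times P'(t)=w(t)\big(q(s)\sigma(t)+y(s)\big).$$
On $(0,m)$, its derivative in $s$ is $w(t)w(s)(\sigma(s)-\sigma(t))$ almost everywhere. It jumps up at $0$, jumps down just after $m$, and is constant on each side of $[0,m]$.

By Lemma 5, $D_t$ is thus nondecreasing on $(-\infty,t]$ and nonincreasing on $[t,\infty)$. It vanishes beyond $m$, so $D_t(t+1)\ge0$. Taking the cross product of (6) with $P'(t)$ also gives
$$D_t(t-1)=\beta_{\lceil t\rceil}D_t(t+1).\tag{17}$$

When $t_k$ is not an integer,
$$\partial_kG=\lambda_k\big[D_{t_k}(t_{k-1})-\beta_kD_{t_k}(t_{k+1})\big].\tag{18}$$
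For $k=m$, the second term is absent, and conditions on $t_{m+1}$ below are void. The shape of $D_{t_k}$, equation (17) and log-concavity give two implications.

(i) If $t_k>k$, $t_{k-1}\le t_k-1$ and $t_{k+1}\le t_k+1$, then
$$\partial_kG\le\lambda_k(\beta_{\lceil t_k\rceil}-\beta_k)\,D_{t_k}(t_k+1)\le0 .$$

(ii) If $t_k<k$, $t_{k-1}\ge t_k-1$ and $t_{k+1}\ge t_k+1$, then
$$\partial_kG\ge\lambda_k(\beta_{\lceil t_k\rceil}-\beta_k)\,D_{t_k}(t_k+1)\ge0 .$$

For $k=1$, implication (ii) needs no condition on $t_0$, because $t_1<1$ gives $P(t_0)=P(t_1-1)$.

*Step 2: moving to $(1,\dots,m)$.* Start from any $\mathbf t$. Follow the path with coordinates $\min(t_k,k+\tau)$, $1\le k\le m$, as $\tau$ decreases from $m$ to $0$. The coordinates remain ordered and in $[0,m]$. For all but finitely many $\tau$, each moving coordinate is a noninteger, decreases, and satisfies the hypotheses of (i). Hence $G$ does not decrease. The path ends at a vector $\mathbf t'$ with $t'_k\le k$.

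Next follow $\max(t'_k,k-\tau)$ as $\tau$ decreases from $m$ to $0$. For all but finitely many $\tau$, each moving coordinate is a noninteger, increases, and satisfies the hypotheses of (ii). Again $G$ does not decrease. This path ends at $(1,\dots,m)$, so $G(\mathbf t)\le G(1,\dots,m)$.

*Step 3: the maximum value.* At $t_k=k-1+\theta$ with $0<\theta<1$, every partial derivative vanishes by (17) and (18). So $G$ is constant along this family. By continuity, the constant is $G(1,\dots,m)$. By Lemma 4, it equals $2\rho\int_0^1\Phi^*$. □

**Proof of Lemma 7.** Define $\omega(V)=(1+V)\,\Phi(1/(1+V))$ for $V\ge0$. This function is concave, since it is a perspective of $\Phi$. It is positive and tends to infinity, so concavity makes it strictly increasing.

Given $n$, set $a_i=1-i/(n+1)$, $V_i=1/a_i-1$ and $u_i=V_i-V_{i-1}$. Define revenues by
$$r_1=\frac{\omega(V_1)}{u_1},\qquad r_i=\frac{\omega(V_i)-\omega(V_{i-1})}{u_i}\quad(2\le i\le n).$$
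They are positive and nonincreasing. The function $\omega_{\mathbf u}$ linearly interpolates $(0,0)$ and the points $(V_i,\omega(V_i))$, $1\le i\le n$, and is constant after $V_n$.

Thus $\omega_{\mathbf u}\le\omega$ and $\Phi_{\mathbf u}\le\Phi$, with equality at $a_1,\dots,a_n$. The frontier $\Phi_{\mathbf u}$ is linear between grid points and vanishes at $0$ and $1$. Lemma 1 therefore gives
$$C(\mathbf u)=\frac2{n+1}\sum_{i=1}^n\Phi(a_i)\longrightarrow2\int_0^1\Phi .\qquad\square$$

**Proof of Proposition 1.** (a) Integrating (7) gives
$$2\rho=1+\int_1^m\Lambda(t)\big(q(t-1)-q(t)\big)\,dt ,$$
and the integrand is positive.

(b) For $\theta\in[0,1]$, let $X=q(\theta)$ and $Y=1/\beta-q(1+\theta)$. By (7), $2\rho X'=-\beta Y$ and $2\rho Y'=\beta X$. So $(X,Y)$ rotates about the origin through the angle $\alpha=\beta/(2\rho)$, while staying in the first quadrant.

With $s=q(1)$, its endpoints are $(1,1/\beta-s)$ and $(s,1/\beta)$. They have equal norms, so $s=\beta/2$. Their difference $(s-1,s)$ is orthogonal to their sum $(1+s,2/\beta-s)$. The ratio of the lengths of these two vectors is therefore $s/(1+s)$. This ratio equals $\tan(\alpha/2)$, so $\alpha=2\arctan(\beta/(2+\beta))$.

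(c) The kernel is symmetric, so $\rho_m$ is at least any Rayleigh quotient. Take $f(t)=\sin(\pi t/m)$ on $[0,m]$, extended by zero. In $L^2(\mathbb R)$ we have $\|f(\cdot+s)-f\|\le|s|\,\|f'\|$. Hence
$$\langle f,\kappa f\rangle=\|f\|^2-\frac14\int_{-1}^1\|f(\cdot+s)-f\|^2\,ds\ge\|f\|^2-\frac16\|f'\|^2=\Big(1-\frac{\pi^2}{6m^2}\Big)\|f\|^2 .$$

For the upper bound, let $\alpha=\pi/(m+2)$ and $f(t)=\sin(\alpha(t+1))$. This function is nonnegative on $[-1,m+1]$. For $t\in(0,m)$, it follows that
$$\int_0^m\kappa(t,s)f(s)\,ds\le\frac12\int_{t-1}^{t+1}f=\frac{\sin\alpha}{\alpha}f(t).$$
Integrating against the positive left eigenfunction $y$ gives $\rho_m\le(\sin\alpha)/\alpha$. □

**Proof of Theorem 2.** By (2), $C(\mathbf u)$ is a nonnegative combination of the functions $1-1/(1+u_1+\dots+u_i)$. It is therefore concave and nondecreasing in $\mathbf u$. Each weight is concave in $\mathbf x$, so the composition is concave.

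The inequalities follow by applying $\rho\,C\le R^*\le C$ to each segment. Sharpness follows from Theorem 1(b), with one segment and $B=0$. □

**Proof of Theorem 3.** Let $\delta=\epsilon/3$ and $\eta=B/\lceil n/\delta\rceil$. If $B=0$, skip the budget rounding below.

*Rounding the budget.* Take an optimal solution with strategy $\mathbf x^*$ and displayed set $T^*$. Round each $(1-\delta)x_i^*$ up to a multiple of $\eta$. The new strategy spends at most $(1-\delta)B+n\eta\le B$. By Assumption 1, every new weight is at least $1-\delta$ times the old one.

By (1), multiplying all weights by $1-\delta$ retains at least a $1-\delta$ fraction of any display's revenue. Now apply Corollary 1 to the products in $T^*$. Under the new strategy, some subset of $T^*$, assigned to stages in index order, earns at least $1-\delta$ times the optimum. It therefore suffices to search over solutions that spend multiples of $\eta$ and assign their products to stages in index order.

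*Rounding the denominators.* Let $\gamma=1+\delta/n$. Scan the products of such a solution in index order, keeping a number $A$ that starts at $1$. When product $i$ is displayed, replace $A$ by the smallest power of $\gamma$ that is at least $A+u_i$. Let $A_k$ be its value after stage $k$, with $A_0=1$. Then
$$1+V(T_k)\le A_k\le\gamma^n\big(1+V(T_k)\big).$$
Hence the surrogate revenue $\sum_k\lambda_kW(S_k)/(A_{k-1}A_k)$ lies between $e^{-2\delta}R$ and $R$.

*Maximizing the surrogate.* This is a longest-path problem in an acyclic graph. A state records the next product $i$, the stage $k$, the numbers of products and budget units used, the value $A_{k-1}$, a guess for $A_k$, and the current $A$. There are three kinds of transitions:

1. Skip product $i$.
2. Display it with a chosen number of budget units, if both limits permit, and collect $\lambda_kr_iu_i/(A_{k-1}A_k)$.
3. If $A$ equals the guess, close the stage and, when $k<m$, guess $A_{k+1}$.

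A path ends when stage $m$ is closed. Only $O\big(\frac n\delta\log(2+\sum_iv_ig(c_iB))\big)$ powers of $\gamma$ are needed, so the graph has polynomial size. A longest path gives a solution that earns at least $(1-\delta)e^{-2\delta}\ge1-\epsilon$ times the optimum. □
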